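# Functional partially linear quantile regression when the curve reveals the scalar covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** Root-$n$ theory for the scalar coefficients of a functional partially linear quantile regression model assumes that the scalar covariates cannot be recovered linearly from the curve. A curve may, however, classify a categorical covariate without error. This paper finds the minimax rate without that assumption. Suppose that the parameter lies in a ball of $\mathbb R^p\times L^2$, that the covariates are square integrable and their projections have bounded kurtosis, and that the conditional error densities are uniformly Lipschitz and bounded below at the quantile. Then the rate for a linear functional $e$ is $\langle e,(I+n\Gamma)^{-1}e\rangle^{1/2}$, where $\Gamma$ is the second moment operator of the covariates. Nothing more is assumed about the spectrum or the heteroscedasticity. The rate is attained by a one-step estimator whose weights are computed with a shrinking bandwidth, and whose tuning needs only bounds on the model constants. Under a decay condition on the rate, the studentized estimator is asymptotically normal. For Gaussian curves with injective covariance, the change in a group effect between two quantile levels at which the model holds is root-$n$ estimable even when the effect itself is not.

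**Keywords** Functional linear regression · Quantile regression · Perfect classification · Minimax rate · Asymptotic normality

## 1 Introduction

Quantile regression (Koenker and Bassett 1978; Koenker 2005) describes how covariates act on different parts of a response distribution, and it needs no moments of the error. Cardot et al. (2005) and Kato (2012) developed it for a functional covariate. Lu et al. (2014) added scalar covariates $\mathbf Z$ to the curve $X$ and stated a root-$n$ normal limit for their coefficients. Later work includes variable selection (Yao et al. 2017) and inference on the slope function (Sang et al. 2022).

Following Shin (2009), Lu et al. (2014) write $\mathbf Z=\langle\mathbf g,X\rangle+\boldsymbol\eta$ with square integrable $\mathbf g$. Their Condition C5 asks that the regression residual $\boldsymbol\eta$ have a positive definite covariance matrix $\Sigma$. Their motivating example puts this condition in doubt. There the response is adult height, $X$ is a growth curve and $\mathbf Z$ is gender. Delaigle and Hall (2012) showed that linear functionals of a curve can separate two groups with arbitrarily small error in quite ordinary Gaussian models, and then $\Sigma$ is singular. We therefore ask how well the effect of gender can be estimated when gender can be read from the curve.

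For mean regression much is known about questions of this kind. With a fixed design and Gaussian errors, the difficulty of a linear functional is measured by a modulus of continuity (Donoho 1994), and ridge weights are optimal among linear procedures over a ball (Li 1982; Armstrong et al. 2020). Cai and Hall (2006) and Johannes and Schenk (2013) found rates for irregular functionals of a slope function under spectral conditions. Kneip et al. (2016) obtained nonparametric rates when the scalar covariate is a value of the curve. Hirshberg and Wager (2021) and Mostafaiy (2026) treated regular functionals by correcting a pilot estimator with estimated weights.

Quantiles bring two further difficulties. First, the correcting weights must balance the covariates after multiplication by the conditional error density, which is an unknown function of the whole curve. Methods for sparse quantile regression estimate that function (Belloni et al. 2019; Giessing and Wang 2023), but we assume no regularity in the curve that would allow this. Second, nearly $n$ directions may have to be balanced, while a kernel window narrow enough for the usual bias bound retains only about $n^{3/4}$ observations.

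We overcome both by computing the weights recursively, with a bandwidth that shrinks together with the step size. Under bounded kurtosis and a Lipschitz density bounded below at the quantile, the resulting estimator attains the Gaussian modulus for every covariance structure, with no logarithmic loss. For two groups with mean difference $\mu$ and within-group covariance $K$, the minimax rate for the group effect over a ball is
$$
\big\{n^{-1}+\langle\mu,(I+nK)^{-1}\mu\rangle\big\}^{1/2}.
$$
The upper bound is the main contribution, and the matching lower bound is the classical two-point argument. We know of no earlier rate for this quantile model with singular $\Sigma$.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the large sample results, and Section 5 works out examples. All proofs are in the Appendix.

## 2 The model and the rate

Let $\mathbb H=\mathbb R^p\times L^2[0,1]$, with its natural inner product and norm. Put $W=(\mathbf Z,X)$ and $b=(\boldsymbol\theta,\beta)$. At a level $\tau\in(0,1)$ the model is
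$$
Y=\mathbf Z^T\boldsymbol\theta+\int_0^1\beta(t)X(t)\,dt+\varepsilon=\langle b,W\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid W)=\tau. \tag{1}
$$
The curves are fully observed, the covariates need not be centered, and $\mathbf Z$ may contain an intercept. We estimate $\vartheta=\langle e,b\rangle$ for a given nonzero $e\in\mathbb H$. The main case is $e=(\mathbf a,0)$, for which $\vartheta=\mathbf a^T\boldsymbol\theta$. The choice $e=(\mathbf z,x)$ gives the conditional quantile of a new subject.

Define $\Gamma v=E[\langle v,W\rangle W]$ and $\|v\|_\Gamma^2=E\langle v,W\rangle^2$. For real $n>0$ let
$$
r_n=\langle e,(I+n\Gamma)^{-1}e\rangle^{1/2}=\max\big\{\langle e,v\rangle:\ \|v\|^2+n\|v\|_\Gamma^2\le1\big\}. \tag{2}
$$
Since $r_n$ is nonincreasing and $\sqrt n\,r_n$ is nondecreasing, multiplying $n$ by a constant does not change the order of $r_n$.

We speak of the *group model* when $\mathbf Z$ consists of the indicators of $p$ groups with probabilities $\pi_l>0$, and $e=(\mathbf a,0)$. In that case $\mu_l$ and $K_l$ denote the mean and covariance operator of $X$ in group $l$, and
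$$
K=\sum_l\pi_lK_l,\qquad \mu=\sum_la_l\mu_l .
$$
The gender effect corresponds to $p=2$ and $\mathbf a=(-1,1)^T$.

*Remark 1* The level $\tau$ may be a known function of $W$, in which case each observation is used with its own level. The proofs below cover this case, which is needed in Corollary 1.

## 3 Estimation methods

We observe $3n$ independent copies $(W_i,Y_i)$ and divide them into three blocks of size $n$. Write $\psi_\tau(y)=\tau-1(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$.

The first block gives the pilot estimator
$$
\hat b=\arg\min_{v\in\mathbb H}\Big\{\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\langle v,W_i\rangle)+n^{-1/2}\|v\|^2\Big\}.
$$
It lies in the span of $W_1,\dots,W_n$. Let $\hat\varepsilon_i=Y_i-\langle\hat b,W_i\rangle$.

The second block gives the weights. For a constant $c>0$ and $k=1,\dots,n$, set
$$
x_k=\frac{n+1-k}{n},\qquad s_k=c^2x_k^3,\qquad h_k=c\,(x_k^3+n^{-1/4}).
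$$
Starting from $u_0=0$, compute
$$
u_k=u_{k-1}+s_k(e-\hat H_ku_{k-1}),\qquad
\hat H_kv=\frac{1(|\hat\varepsilon_{n+k}|\le h_k)}{2h_k}\langle v,W_{n+k}\rangle W_{n+k}. \tag{3}
$$

The third block gives the estimator and its standard error. With $w_i=\langle u_n,W_i\rangle$,
$$
\hat\vartheta=\langle e,\hat b\rangle+\frac1n\sum_{i=2n+1}^{3n}w_i\psi_\tau(\hat\varepsilon_i),\qquad
\hat\sigma^2=\frac1{n^2}\sum_{i=2n+1}^{3n}\tau(1-\tau)w_i^2 .
$$

The operator $\hat H_k$ is the one-observation version of the kernel Hessian of Powell (1991). Recursions like (3) are a known way to invert a Hessian (Agarwal et al. 2017). What is particular here is the link between $h_k$ and $s_k$. Directions of small variance are fitted in the early steps, where the window is wide. Its bias matters little for them, because the pilot error in those directions has little effect on the residuals. Directions of large variance forget the early steps and are refitted with a narrow window.

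## 4 Large sample properties

We use the following conditions. Without loss of generality $T,\kappa,L\ge1$ and $0<f_0\le1$.

- **A1:** $E\|W\|^2\le T$, and $E\langle v,W\rangle^4\le\kappa^2\|v\|_\Gamma^4$ for all $v\in\mathbb H$.
- **A2:** Given $W$, the error has a density $f(\cdot\mid W)$ that is $L$-Lipschitz on $\mathbb R$ and satisfies $f(0\mid W)\ge f_0$.
- **A3:** $\|b\|\le R$.
- **A4:** The tuning constant is fixed and satisfies $0<c\le f_0/(4LT\kappa^2)$.

Condition A1 asks for the usual fourth moment bound on principal scores to hold in all directions. It is satisfied by Gaussian $W$. It is also satisfied in the group model if the centered curve satisfies it within each group, and in particular if the groups are Gaussian. Condition A2 allows Cauchy errors and any measurable dependence of the density on $W$. The estimator does not use $R$.

**Theorem 1** *Under A1–A4, for every $\gamma>0$ there are $C_\gamma$ and $n_\gamma$, depending only on $\gamma,T,\kappa,L,f_0,R$ and $c$, such that*
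$$
P\big(|\hat\vartheta-\vartheta|>C_\gamma r_n\big)\le\gamma\qquad\text{for all } n\ge n_\gamma .
$$

This rate cannot be improved for any design, even if the errors are homoscedastic with a known law.

**Theorem 2** *Fix a law of $W$ with $E\|W\|^2<\infty$. Let $\varepsilon$ be independent of $W$, with a fixed absolutely continuous density of finite Fisher information $\mathcal I$. Let $\tilde\vartheta_n$ be any estimator based on $3n$ observations, possibly using both laws.*

*(i) With $c_1=\min\{R,(12\mathcal I)^{-1/2}\}$,*
$$
\sup_{\|b\|\le R}P_b\big(|\tilde\vartheta_n-\vartheta|\ge c_1r_n\big)\ge\tfrac14 .
$$

*(ii) If a positive sequence $\tilde r_n$ satisfies $\tilde\vartheta_n-\vartheta=O_p(\tilde r_n)$ at every fixed $b$ with $\|b\|\le R$, then $r_n=O(\tilde r_n)$.*

Normal, Student and Cauchy densities, shifted to have $\tau$th quantile zero, have finite information and satisfy A2 with suitable constants. Whenever the constants admit one density of finite information, Theorems 1 and 2 show that $r_n$ is the minimax rate in probability.

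For a normal limit we add a condition that holds, for example, whenever $r_n$ is of the order of a negative power of $n$.

- **A5:** $\limsup_{n\to\infty}r_{An}/r_n<1$ for some $A>1$, where $n$ is real.

**Theorem 3** *Fix $e$ and the law of $W$, and assume A1, A2, A4 and A5. Then*
$$
(\hat\vartheta-\vartheta)/\hat\sigma\to N(0,1)
$$
*in distribution, and both $\hat\sigma/r_n$ and $r_n/\hat\sigma$ are $O_p(1)$. These statements are uniform over the error laws in A2 and over $b$ in any compact subset of $\mathbb H$.*

Under these conditions the same Wald interval is valid whether or not the curve reveals $\mathbf Z$. Even without A5, the order of $r_n$ can be estimated. Let $\hat r_n$ be (2) with $\Gamma$ replaced by its sample version $\hat\Gamma$ from the first block.

**Proposition 1** *Under A1, $P(\hat r_n\ge r_n/\sqrt2)\ge1-\kappa^2/n$, and $\hat r_n=O_p(r_n)$ uniformly.*

Hence, under A1–A4, the interval $\hat\vartheta\pm\sqrt2\,C_\gamma\hat r_n$ has length $O_p(r_n)$ and asymptotic coverage at least $1-\gamma$ over the whole ball.

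We next evaluate $r_n$ for the scalar coefficients. Define symmetric matrices $\Sigma_n$ and $\Sigma$ by
$$
\mathbf z^T\Sigma_n\mathbf z=\min_{g\in L^2}\big\{E(\mathbf z^T\mathbf Z-\langle g,X\rangle)^2+\|g\|^2/n\big\},\qquad
\mathbf z^T\Sigma\mathbf z=\inf_{g\in L^2}E(\mathbf z^T\mathbf Z-\langle g,X\rangle)^2 .
$$

**Proposition 2** *Fix a law of $W$ with $E\|W\|^2<\infty$, and let $e=(\mathbf a,0)$.*

*(i) We have $r_n^2=\mathbf a^T(I_p+n\Sigma_n)^{-1}\mathbf a$. Moreover $r_n\asymp n^{-1/2}$ if and only if $\mathbf a$ is in the range of $\Sigma$.*

*(ii) In the group model,*
$$
r_n^2\asymp n^{-1}+\langle\mu,(I+nK)^{-1}\mu\rangle .
$$
*Thus $r_n\asymp n^{-1/2}$ if and only if $\mu$ is in the range of $K^{1/2}$, and $r_n\to0$ if and only if $\mu\perp\ker K$.*

For two Gaussian groups with a common covariance, $\mu$ lies outside the range of $K^{1/2}$ exactly when the two laws of $X$ are mutually singular, by the Cameron–Martin theorem. In that model, therefore, the group effect is root-$n$ estimable if and only if the group cannot be classified perfectly. Some features of the effect survive perfect classification.

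**Corollary 1** *In the group model, let $X$ be Gaussian within each group and let $K$ be injective. Suppose that (1) and A2 hold at two constant levels $\tau_1<\tau_2$. Then, whatever the group means, $\mathbf a^T\{\boldsymbol\theta(\tau_2)-\boldsymbol\theta(\tau_1)\}$ has a root-$n$ consistent estimator that is asymptotically normal after studentization.*

Finally we consider smooth slopes in the group model. In analogy with Condition C2 of Lu et al. (2014), we measure smoothness in an unknown eigenbasis, here that of the within-group covariance. For a known $\nu\ge0$, suppose that
$$
\beta=K^\nu\omega,\qquad|\boldsymbol\theta|^2+\|\omega\|^2\le R^2 . \tag{4}
$$
Let $\hat K$ be the pooled within-group sample covariance, with divisor $n$, of a fourth block of size $n$. Put
$$
t_n=n^{-1/(1+2\nu)},\qquad\hat S=(T+2)^{-\nu}(\hat K+t_nI)^\nu .
$$
Let $\hat\vartheta_\nu$ be the estimator of Section 3 computed with $\hat SX_i$ in place of $X_i$.

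**Theorem 4** *Fix a law of $W$ in the group model, and assume A1, A2 and A4. Uniformly over (4),*
$$
\hat\vartheta_\nu-\vartheta=O_p(\bar r_n),\qquad \bar r_n^2=n^{-1}\big\{1+\langle\mu,(K+t_nI)^{-1}\mu\rangle\big\}.
$$
*Suppose also that $K$ is injective with eigenpairs $(\lambda_j,\phi_j)$, where $\lambda_j\asymp j^{-\alpha}$ and $\langle\mu,\phi_j\rangle^2\asymp j^{-q}$ for some $\alpha,q>1$. Then, for errors as in Theorem 2, a multiple of $\bar r_n$ is a minimax lower bound over (4), and*
$$
\bar r_n\asymp\begin{cases}n^{-1/2},&q>\alpha+1,\\ (\log n/n)^{1/2},&q=\alpha+1,\\ n^{-(2\alpha\nu+q-1)/\{2\alpha(1+2\nu)\}},&q<\alpha+1.\end{cases}
$$

For comparison, take two groups with $EX=0$ and $\mu=\mu_2-\mu_1$. The linear regression of $\mathbf Z$ on $X$ has a square integrable coefficient $\mathbf g$ only if $\mu$ is in the range of $K$. The usual assumption thus covers only $q>2\alpha+1$.

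## 5 Examples

The following are analytic calculations; we report no simulations. We use the process in the numerical study of Lu et al. (2014). It is standard Brownian motion, with $\lambda_j=\{(j-\frac12)\pi\}^{-2}$ and $\phi_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$. The partial fraction expansion of the hyperbolic tangent gives
$$
\sum_{j\ge1}\frac{2\lambda_j}{1+n\lambda_j}=\frac{\tanh\sqrt n}{\sqrt n}. \tag{5}
$$

*Case 1. One group is uniformly taller.* Let $X$ be Brownian motion in the first group and Brownian motion plus $1$ in the second. Then $\langle\mu,\phi_j\rangle^2=2\lambda_j$, so by (5) the minimax rate for the group effect is $n^{-1/4}$. Under (4) it is $n^{-(4\nu+1)/(8\nu+4)}$, and no finite $\nu$ restores root-$n$. If the model and A2 hold at both quartiles, the group difference in conditional interquartile range is still root-$n$ estimable.

*Case 2. The last measurement is a covariate.* Let $X$ be Brownian motion and $Z=X(1)$. Since $\phi_j(1)^2=2$, the number $\Sigma_n$ equals (5). For the coefficient of $Z$ we obtain $r_n^2=(1+\sqrt n\tanh\sqrt n)^{-1}$, and the rate is again $n^{-1/4}$.

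*Case 3. The groups differ only in volatility.* Let $X$ be centered Brownian motion with a different variance in each group. The quadratic variation reveals the group, but $\mu=0$ and the rate is $n^{-1/2}$. Only linear recovery of the group affects the rate.

Conditions A1 and A5 hold in all three cases, so Theorem 3 applies under A2 and A4.

## Appendix

In Lemmas 1–3 and the proof of Theorem 1, $C$ depends only on the constants in A1–A4. The $O_p$ statements there are uniform over all models with these constants and over $e$. For self-adjoint operators, $\preceq$ is the order of quadratic forms.

A density that is $L$-Lipschitz is bounded by $\sqrt L\le L$. Condition A2 also gives $\min(\tau,1-\tau)\ge f_0^2/(2L)$. Condition A1 and Minkowski's inequality give $E\|W\|^4\le\kappa^2T^2$, so the iterates in (3) have finite second moments. We write $F$ for the conditional distribution function of $\varepsilon$ and often suppress the conditioning on $W$.

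We use one consequence of the symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $\varphi_i(d)=\varphi(d,\varepsilon_i,W_i)$ be 1-Lipschitz in $d$ with $\varphi_i(0)=0$, and let $M\succeq I$ be bounded. Then
$$
E\sup_{\langle v,Mv\rangle\le y^2}\Big|\frac1n\sum_{i=1}^n\big\{\varphi_i(\langle v,W_i\rangle)-E\varphi_i(\langle v,W_i\rangle)\big\}\Big|\le4y\Big\{\frac{\operatorname{tr}(\Gamma M^{-1})}{n}\Big\}^{1/2}. \tag{6}
$$

Put $\Delta=b-\hat b$, $M_n=I+\sqrt n\,\Gamma$, and
$$
\|v\|_*^2=\langle v,M_nv\rangle=\|v\|^2+\sqrt n\|v\|_\Gamma^2,\qquad
\delta_n^2=\operatorname{tr}(\Gamma M_n^{-1})+\langle b,M_n^{-1}b\rangle\le T+R^2 .
$$

**Lemma 1** *Under A1–A3, $\|\Delta\|_*=O_p(\delta_n)$.*

*Proof* The vector $\Delta$ minimizes the convex function
$$
\mathcal L(v)=\frac1n\sum_{i=1}^n\{\rho_\tau(\varepsilon_i+\langle v,W_i\rangle)-\rho_\tau(\varepsilon_i)\}+n^{-1/2}(\|v\|^2-2\langle b,v\rangle),
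$$
and $\mathcal L(0)=0$. Let $0<y\le n^{1/4}f_0/(L\kappa)$. If $\|\Delta\|_*>y$, then $\mathcal L(v)\le0$ for some $v$ with $\|v\|_*=y$.

The function $d\mapsto E[\rho_\tau(\varepsilon+d)-\rho_\tau(\varepsilon)\mid W]$ and its derivative vanish at zero. Its second derivative is $f(-d)\ge f_0-L|d|$. By A1, $E|\langle v,W\rangle|^3\le\kappa\|v\|_\Gamma^3$. So when $\|v\|_*=y$, the expectation of the average in $\mathcal L(v)$ is at least
$$
f_0\|v\|_\Gamma^2/2-L\kappa\|v\|_\Gamma^3/6\ge f_0\|v\|_\Gamma^2/3 .
$$
Also $|\langle b,v\rangle|\le y\delta_n$. Therefore
$$
\sqrt n\,\mathcal L(v)\ge f_0y^2/3-2y\delta_n-\sqrt n\,\Xi,
$$
where $\Xi$ is the supremum in (6) for this loss and $M=M_n$. Since $\sqrt n\,E\Xi\le4y\delta_n$, Markov's inequality gives $P(\|\Delta\|_*>y)\le18\delta_n/(f_0y)$. □

In particular, the event $\mathcal E=\{\|\Delta\|_\Gamma\le f_0/(4L\kappa)\}$ has probability tending to one. Let $E_1$ denote expectation given the first block, and $E_2$ expectation given the first two. For a new observation, put $d=\langle\Delta,W\rangle$, so that $\hat\varepsilon=\varepsilon+d$. Define
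$$
\ell_h(W)=E_1\Big[\frac{1(|\hat\varepsilon|\le h)}{2h}\,\Big|\,W\Big]=\frac12\int_{-1}^1f(hy-d)\,dy,\qquad
H(h)v=E_1[\ell_h(W)\langle v,W\rangle W].
$$
Write $H_k=H(h_k)=E_1\hat H_k$, $h_*=cn^{-1/4}$ and $H=H(h_*)$.

We have $f_0-Lh/2-L|d|\le\ell_h\le L$ and $|\ell_h-\ell_{h'}|\le L|h-h'|/2$. By A1, $E_1[|d|\langle v,W\rangle^2]\le\kappa\|\Delta\|_\Gamma\|v\|_\Gamma^2$. Thus on $\mathcal E$, for $0<h,h'\le2c$,
$$
\tfrac12f_0\Gamma\preceq H(h)\preceq L\Gamma,\qquad
|\langle v,\{H(h)-H(h')\}v'\rangle|\le\tfrac L2|h-h'|\,\|v\|_\Gamma\|v'\|_\Gamma . \tag{7}
$$
Condition A4 gives $s_k\|H(h)\|\le c^2LT\le1$. The conditional second moment of the kernel is $\ell_h/(2h)$, so A1 also yields
$$
E_1\langle v,(\hat H_k-H_k)v'\rangle^2\le\frac{L\kappa^2}{2h_k}\|v\|_\Gamma^2\|v'\|_\Gamma^2 . \tag{8}
$$
Given the first block, $\hat H_k$ is independent of $u_0,\dots,u_{k-1}$.

**Lemma 2** *Under A1, A2 and A4, on $\mathcal E$ we have $\max_{k\le n}E_1\|u_k\|_\Gamma^2\le Cnr_n^2$.*

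*Proof* We first bound the means $m_k=E_1u_k$. Let
$$
Q_k(v)=\tfrac12\langle v,H_kv\rangle-\langle e,v\rangle,\qquad B^2=\max_{k\le n}\big(\|m_k\|_\Gamma^2+\|m_k\|^2/n\big).
$$
By (3), $m_k=m_{k-1}-s_k\nabla Q_k(m_{k-1})$. Since $s_k\|H_k\|\le1$,
$$
Q_k(m_k)\le Q_k(m_{k-1})-\frac{\|m_k-m_{k-1}\|^2}{2s_k}.
$$
For $k\ge2$, (7) gives $Q_k(m_{k-1})\le Q_{k-1}(m_{k-1})+L(h_{k-1}-h_k)B^2/4$. We sum these inequalities, using $Q_1(m_0)=0$ and $h_1-h_k\le c$, to get
$$
Q_k(m_k)+\sum_{j\le k}\frac{\|m_j-m_{j-1}\|^2}{2s_j}\le\frac{LcB^2}4\le\frac{f_0B^2}{16}.
$$
Because $\sum_js_j\le n$, the Cauchy–Schwarz inequality shows that the sum on the left is at least $\|m_k\|^2/(2n)$. By (2), $\langle e,m_k\rangle\le\sqrt n\,r_nB$. Hence
$$
\frac{f_0}4\|m_k\|_\Gamma^2+\frac{\|m_k\|^2}{2n}\le\sqrt n\,r_nB+\frac{f_0B^2}{16}.
$$
Taking the maximum over $k$ gives $B\le6\sqrt n\,r_n/f_0$.

For the fluctuations $\zeta_k=u_k-m_k$ we use a covariance induction familiar from least squares stochastic approximation (Dieuleveut and Bach 2016; Jain et al. 2017). We claim that
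$$
E_1\langle v,\zeta_k\rangle^2\le B^2\|v\|^2/T\qquad\text{for all }v. \tag{9}
$$
Expanding in the eigenvectors of $\Gamma$, whose trace is at most $T$, we see that (9) implies $E_1\|\zeta_k\|_\Gamma^2\le B^2$. It therefore implies $E_1\|u_k\|_\Gamma^2\le2B^2$.

The claim is trivial for $k=0$. Assume it for $k-1$. We have
$$
\zeta_k=(I-s_kH_k)\zeta_{k-1}-s_k(\hat H_k-H_k)u_{k-1},
$$
and the last term has mean zero given the past. Moreover
$$
\|(I-s_kH_k)v\|^2\le\|v\|^2-s_k\langle v,H_kv\rangle\le\|v\|^2-s_kf_0\|v\|_\Gamma^2/2 .
$$
Using (8) and $s_k/h_k\le c$, we obtain
$$
E_1\langle v,\zeta_k\rangle^2\le\frac{B^2}T\|v\|^2-s_kB^2\|v\|_\Gamma^2\Big(\frac{f_0}{2T}-cL\kappa^2\Big).
$$
The bracket is positive by A4. This proves (9) and the lemma. □

The next lemma is the main step. It shows that $u_n$ solves $Hu=e$ accurately in any direction chosen independently of the second block.

**Lemma 3** *Assume A1, A2 and A4, and let $v\in\mathbb H$ be fixed given the first block. On $\mathcal E$,*
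$$
E_1\langle v,e-Hu_n\rangle^2\le Cr_n^2\|v\|_*^2 .
$$

*Proof* From (3),
$$
e-Hu_k=(I-s_kH)(e-Hu_{k-1})+s_kH(\hat H_k-H)u_{k-1}.
$$
Put $\Pi_k=\prod_{j>k}(I-s_jH)$ and $v_k=H\Pi_kv$. Iteration gives
$$
\langle v,e-Hu_n\rangle=\langle\Pi_0v,e\rangle+\sum_{k=1}^ns_k\langle v_k,(H_k-H)u_{k-1}\rangle+\sum_{k=1}^ns_k\langle v_k,(\hat H_k-H_k)u_{k-1}\rangle .
$$
Call these terms $I_{n1}$, $I_{n2}$ and $I_{n3}$.

Let $\Lambda_k=\sum_{j>k}s_j\ge c^2(n-k)^4/(4n^3)$. Then $\Lambda_0\ge c^2n/4$, and $1+\Lambda_k\ge C^{-1}(1+nx_k^4)$ for $1\le k\le n$. The operator $\Pi_k$ is a function of $H$, and on the spectrum of $H$ that function lies between $0$ and $\exp(-\Lambda_ky)$. For $0\le y\le LT$ and $j=1,2,3$ we have $y^j\exp(-2\Lambda_ky)\le C(1+\Lambda_k)^{-j}$. With the first part of (7), this gives $n\|\Pi_0v\|_\Gamma^2\le C\|v\|^2$ and
$$
\|v_k\|_\Gamma^2\le\frac2{f_0}\langle v,H^3\Pi_k^2v\rangle\le C\min\Big\{\frac{\|v\|^2}{(nx_k^4)^3},\ \frac{\|v\|_\Gamma^2}{(1+nx_k^4)^2}\Big\}. \tag{10}
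$$

By (2), $I_{n1}^2\le r_n^2(\|\Pi_0v\|^2+n\|\Pi_0v\|_\Gamma^2)\le Cr_n^2\|v\|^2$.

For $I_{n2}$, note that $h_k-h_*=cx_k^3$. Minkowski's inequality, (7), Lemma 2 and the first bound in (10) give
$$
(E_1I_{n2}^2)^{1/2}\le C\sqrt n\,r_n\|v\|\sum_{k=1}^n\frac{x_k^6}{(nx_k^4)^{3/2}}=Cr_n\|v\| .
$$

The summands of $I_{n3}$ are martingale differences. By (8), Lemma 2, the inequality $h_k\ge cn^{-1/4}$ and the second bound in (10),
$$
E_1I_{n3}^2\le Cn^{5/4}r_n^2\|v\|_\Gamma^2\sum_{k=1}^n\frac{x_k^6}{(1+nx_k^4)^2}.
$$
The last sum is at most $\sum_{j\le n^{3/4}}(j/n)^6+\sum_{j>n^{3/4}}j^{-2}\le3n^{-3/4}$. Hence $E_1I_{n3}^2\le Cr_n^2\sqrt n\|v\|_\Gamma^2$. Adding the three bounds proves the lemma. □

**Proof of Theorem 1** Write $w=\langle u_n,W\rangle$ for a new observation. Since $E_2[w\psi_\tau(\varepsilon)]=0$,
$$
\hat\vartheta-\vartheta=\frac1n\sum_{i>2n}w_i\psi_\tau(\varepsilon_i)+J_1+J_2+J_3,
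$$
where
$$
\begin{aligned}
J_1&=-\langle\Delta,e-Hu_n\rangle,\\
J_2&=E_2[w\psi_\tau(\hat\varepsilon)]-\langle u_n,H\Delta\rangle,\\
J_3&=\frac1n\sum_{i>2n}w_i\{\psi_\tau(\hat\varepsilon_i)-\psi_\tau(\varepsilon_i)\}-E_2[w\psi_\tau(\hat\varepsilon)].
\end{aligned}
$$
Lemmas 1 and 2 give $\|\Delta\|_\Gamma=O_p(n^{-1/4}\delta_n)$ and $\|u_n\|_\Gamma=O_p(\sqrt n\,r_n)$. Lemma 3 with $v=\Delta$ gives $J_1=O_p(r_n\delta_n)$.

Next, $E_2[\psi_\tau(\hat\varepsilon)\mid W]=F(0)-F(-d)=d\int_0^1f(-yd)\,dy$. By the Lipschitz condition, this differs from $d\,\ell_{h_*}(W)$ by at most $L|d|(|d|+h_*)/2$. By A1 and the boundedness of $\delta_n$,
$$
|J_2|\le\tfrac L2\|u_n\|_\Gamma\big(\kappa\|\Delta\|_\Gamma^2+h_*\|\Delta\|_\Gamma\big)=O_p(r_n\delta_n).
$$

Finally, the two scores in $J_3$ differ with conditional probability at most $L|d|$. Therefore
$$
E_2J_3^2\le n^{-1}L\,E_2[w^2|d|]\le n^{-1}L\kappa\|u_n\|_\Gamma^2\|\Delta\|_\Gamma .
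$$
Altogether,
$$
\hat\vartheta-\vartheta=\frac1n\sum_{i>2n}w_i\psi_\tau(\varepsilon_i)+O_p\{r_n(\delta_n+n^{-1/8})\}. \tag{11}
$$
The leading term has conditional mean zero and conditional variance at most $\|u_n\|_\Gamma^2/n=O_p(r_n^2)$. All the bounds are uniform, so the theorem follows. □

**Proof of Theorem 2** (i) Let $v$ attain the maximum in (2), and take $b_\pm=\pm c_1v$. Both points lie in the ball, and their targets differ by $2c_1r_n$. For any shift $d$,
$$
\int\big\{\sqrt{f(y-d)}-\sqrt{f(y)}\big\}^2dy\le\mathcal Id^2/4 .
$$
The squared Hellinger distance between the two laws of the sample is therefore at most $3n\mathcal Ic_1^2\|v\|_\Gamma^2\le1/4$. Their total variation distance is at most $1/2$. The events $\{|\tilde\vartheta_n-\langle e,b_\pm\rangle|<c_1r_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$.

(ii) For integers $j\ge1$, let $\mathcal B_j$ be the set of $b$ in the ball such that
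$$
P_b(|\tilde\vartheta_n-\langle e,b\rangle|>j\tilde r_n)\le1/8\qquad\text{for all }n\ge j .
$$
These sets cover the ball. They are closed, by Fatou's lemma and the continuity of $b\mapsto P_b$ in total variation for each $n$. By Baire's theorem some $\mathcal B_j$ contains a closed ball of $\mathbb H$, with center $b_0$ and radius $R'>0$ say. Apply the argument of (i) to $b_0\pm c_1'v$, where $c_1'=\min\{R',(12\mathcal I)^{-1/2}\}$. It shows that $c_1'r_n\le j\tilde r_n$ for all $n\ge j$. □

**Proof of Theorem 3** Condition A5 implies $r_n\to0$, and hence $e\perp\ker\Gamma$. Projecting $b$ onto $(\ker\Gamma)^\perp$ changes neither the data nor the target, so we may assume $b\perp\ker\Gamma$. On that subspace $M_n^{-1}\to0$ strongly, and so uniformly on compact sets. Also $\operatorname{tr}(\Gamma M_n^{-1})\to0$ by dominated convergence. Thus $\delta_n\to0$, and the remainder in (11) is uniformly $o_p(r_n)$.

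We now bound $\|u_n\|_\Gamma$ from below. Fix $D>1$, and let $v$ attain the maximum in (2) with $n/D$ in place of $n$. For $n\ge D^2$ we have $\|v\|_*\le1$. By Lemma 3 and Chebyshev's inequality, outside an event of probability at most $Cr_n^2/r_{n/D}^2+o(1)$,
$$
r_n/2\le r_{n/D}/2\le\langle v,Hu_n\rangle\le L\|v\|_\Gamma\|u_n\|_\Gamma\le L\sqrt{D/n}\,\|u_n\|_\Gamma .
$$
By A5, $\limsup_nr_n/r_{n/D}$ is arbitrarily small when $D$ is a large power of $A$. Together with Lemma 2, this shows that $\|u_n\|_\Gamma/(\sqrt n\,r_n)$ and its reciprocal are $O_p(1)$.

Given the first two blocks, the summands in (11) are independent, identically distributed and centered. Their variance $\sigma_n^2=E_2[\tau(1-\tau)w^2]$ lies between constant multiples of $\|u_n\|_\Gamma^2$, and $E_2w^4\le C\sigma_n^4$ by A1. The Berry–Esseen theorem gives a uniform normal limit for the leading term divided by $\sigma_n/\sqrt n$. Chebyshev's inequality gives $n\hat\sigma^2/\sigma_n^2\to1$ in probability. Slutsky's lemma completes the proof. □

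**Proof of Proposition 1** Let $v$ attain the maximum in (2). By A1 and Chebyshev's inequality, $\|v\|_{\hat\Gamma}^2\le2\|v\|_\Gamma^2$ with probability at least $1-\kappa^2/n$. On that event $v/\sqrt2$ is feasible in the problem defining $\hat r_n$, which proves the first claim.

For every $v$, Hölder's inequality and A1 give $\|v\|_\Gamma\le\kappa E|\langle v,W\rangle|$. Apply (6) with $\varphi(d)=|d|$ and $M=I$, and use homogeneity. Simultaneously for all $v$,
$$
\|v\|_\Gamma\le\kappa\|v\|_{\hat\Gamma}+O_p(n^{-1/2})\|v\| . \tag{12}
$$
Hence $I+n\Gamma\preceq O_p(1)(I+n\hat\Gamma)$, which proves the second claim. □

**Proof of Proposition 2** (i) We have $r_n^2=\max_v\{2\langle e,v\rangle-\|v\|^2-n\|v\|_\Gamma^2\}$. Maximizing first over the functional coordinate of $v$ gives the stated formula. Moreover,
$$
nr_n^2=\sup_{\mathbf z}\{2\mathbf a^T\mathbf z-|\mathbf z|^2/n-\mathbf z^T\Sigma_n\mathbf z\}\ \uparrow\ \sup_{\mathbf z}\{2\mathbf a^T\mathbf z-\mathbf z^T\Sigma\mathbf z\}.
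$$
The limit is finite exactly when $\mathbf a$ is in the range of $\Sigma$.

(ii) For $v=(\mathbf z,g)$, put $y_l=z_l+\langle g,\mu_l\rangle$. The map $v\mapsto(\mathbf y,g)$ is bounded with a bounded inverse, and
$$
\|v\|_\Gamma^2=\sum_l\pi_ly_l^2+\langle g,Kg\rangle,\qquad\langle e,v\rangle=\mathbf a^T\mathbf y-\langle\mu,g\rangle . \tag{13}
$$
By (2), $r_n^2\asymp\sum_la_l^2/(1+n\pi_l)+\langle\mu,(I+nK)^{-1}\mu\rangle$. The two criteria follow from the spectral expansion of $K$, by monotone and dominated convergence respectively. □

**Proof of Corollary 1** We use the familiar fact that conditional quantiles cannot cross. It implies that, within each group, the Gaussian variable $\langle\beta(\tau_2)-\beta(\tau_1),X\rangle$ is bounded below, so its variance is zero. Since $K$ is injective, the two slopes equal a common $\beta$.

Assign each subject the level $\tau_1$ or $\tau_2$ by an independent fair coin. By Remark 1, this gives a group model with $2p$ Gaussian groups and parameter $(\boldsymbol\theta(\tau_1),\boldsymbol\theta(\tau_2),\beta)$, which satisfies A1 and A2. For the contrast $(-\mathbf a,\mathbf a)$ the group means cancel, so $r_n\asymp n^{-1/2}$ by Proposition 2. Theorem 3, with $c$ chosen as in A4 for this model, gives the result. □

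**Proof of Theorem 4** Constants may now depend on $\nu$, $\mathbf a$ and the law of $W$. Write $t=t_n$ and $V=\langle\mu,(K+tI)^{-1}\mu\rangle$. Since $E\|X\|^4<\infty$, we have $\|\hat K-K\|_{\rm HS}=O_p(n^{-1/2})$ in Hilbert–Schmidt norm. So $\|\hat S\|\le1$ with probability tending to one, and then $(\mathbf Z,\hat SX)$ inherits A1 given the fourth block. The factor $(T+2)^{-\nu}$ has no other role, and we drop it.

The transformed model has slope $\hat S^{-1}\beta$. By (2) and (13), its rate is at most $Cn^{-1/2}+G$, where
$$
G=\sup\{|\langle\mu,g\rangle|:\ \|\hat S^{-1}g\|\le1,\ n\langle g,Kg\rangle\le1\}.
$$
By Theorem 1, applied conditionally, it suffices to show that
$$
\|\hat S^{-1}K^\nu\|=O_p(1),\qquad G^2=O_p(V/n). \tag{14}
$$

Suppose first that $\nu\le1/2$. Apply (12) to the fourth block and to $v=(\mathbf z,g)$, where $-z_l$ is the sample mean of $\langle g,X\rangle$ in group $l$. Then $\|v\|_{\hat\Gamma}^2=\langle g,\hat Kg\rangle$, $\|v\|\le O_p(1)\|g\|$ and $\|v\|_\Gamma^2\ge\langle g,Kg\rangle$. As $t\ge1/n$, it follows that $K\preceq O_p(1)(\hat K+tI)$. The Löwner–Heinz inequality states that powers in $[0,1]$ preserve the order of positive operators. It gives $K^{2\nu}\preceq O_p(1)\hat S^2$, which is the first part of (14).

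Put $\chi=(K+tI)^{-1}\mu$, so that $\mu=K\chi+t\chi$. Then $G\le(V/n)^{1/2}+t\|\hat S\chi\|$. Since $(y+t)^{2\nu}\le t^{2\nu-1}(y+t)$ for $y\ge0$,
$$
t^2\|\hat S\chi\|^2\le n^{-1}\langle\chi,(\hat K+tI)\chi\rangle .
$$
The right side has mean at most $V/n$, because $E\hat K\preceq K$. This proves the second part.

Now suppose that $\nu>1/2$, and let $S=(K+tI)^\nu$. For any function $\varphi$ and complete eigensystems of $\hat K$ and $K$,
$$
\|\varphi(\hat K)-\varphi(K)\|_{\rm HS}^2=\sum_{i,j}\{\varphi(\hat\lambda_i)-\varphi(\lambda_j)\}^2\langle\hat\phi_i,\phi_j\rangle^2 .
$$
Comparing $\varphi(y)=(y+t)^\nu$ with $\varphi(y)=y$, we obtain
$$
\|\hat S-S\|=O_p\{n^{-1/2}\max(1,t^{\nu-1})\}=o_p(t^\nu).
$$
Both $S$ and $\hat S$ dominate $t^\nu I$, and $\hat S^{-1}-S^{-1}=\hat S^{-1}(S-\hat S)S^{-1}$. With probability tending to one, therefore, $\|\hat S^{-1}g\|$ and $\|S^{-1}g\|$ are within a factor of two for all $g$. The first part of (14) follows from $\|S^{-1}K^\nu\|\le1$. Considering $y\le t$ and $y>t$ separately shows that $n(y+t)\le C\{ny+(y+t)^{-2\nu}\}$. So every $g$ in the definition of $G$ satisfies $n\langle g,(K+tI)g\rangle\le C$, and $G^2\le CV/n$.

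For the polynomial case, put $m=t^{-1/\alpha}$. Then
$$
V\asymp\sum_{j\le m}j^{\alpha-q}+m^\alpha\sum_{j>m}j^{-q}\asymp\sum_{j\le m}j^{\alpha-q},
$$
which gives the three stated orders. For the lower bound, apply Theorem 2(i), with $2n$ in place of $n$, to the curve $K^\nu X$ and slope $\omega$. This curve determines $X$, because $K$ is injective. By Proposition 2, the squared lower bound is of order
$$
\frac1n+\sum_j\frac{\lambda_j^{2\nu}\langle\mu,\phi_j\rangle^2}{1+n\lambda_j^{1+2\nu}}\ \ge\ \frac1{Cn}\Big(1+\sum_{j\le m}j^{\alpha-q}\Big)\asymp\bar r_n^2 .
$$
This completes the proof. □
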